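# Angle Conditions for Contraction of Switched Systems Whose Modes Each Contract Their Own Seminorm

Claude

*Autonomous unpublished manuscript*

**Abstract:** A separating family of seminorms can certify contraction of a switched system with only non-contracting modes, provided that every kernel is invariant for every mode. This paper asks what remains true if each mode contracts its own Euclidean seminorm at rate $c$ and need not preserve the other kernels, while the symmetric parts of the Jacobians have eigenvalues in $[-L,\eta]$. For nonlinear modes, separation then no longer suffices: even for $\eta=0$, two trajectories can keep their distance under every switching signal. For two modes in any dimension, the region of dwell and leave times that guarantee contraction of all such systems is determined exactly, up to its boundary. For any number of modes with bounded Jacobians and small $\eta$, and with at most one kernel that is not a line, a contracting signal is guaranteed if and only if a separation angle of the kernels exceeds $\arccos\sqrt{c/L}$. For arbitrary kernels, this threshold is correct within a factor of two, and the exact decision is coNP-hard.

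*Keywords:* Switched systems, Contraction analysis, Seminorms, Dwell time.

## 1. Introduction

A contracting system forgets its initial state exponentially fast, which is the basis of many results on observers, tracking, and synchronization (Lohmiller and Slotine, 1998). For a switched system, this property depends on the timing of the switches as well as on the modes. Sufficient timing conditions have been derived from multiple norms (Lu and di Bernardo, 2016) and from multiple Lyapunov functions (Yin et al., 2023).

The case in which no mode contracts is treated by Baum et al. (2025) by means of semi-contraction (Jafarpour et al., 2022). They obtain dwell and leave times from a separating family of seminorms whose kernels are invariant for *all* modes, and they point out that this requirement is restrictive. Indeed, a slight rotation of one mode generally destroys it.

Results without common invariant subspaces are available for convergence to a common equilibrium. For non-expanding linear modes, they were given by Serres et al. (2011) and Balde and Jouan (2011). In particular, two such modes are stable under dwell-time signals that keep activating both, if the subspaces on which they act isometrically intersect trivially. Nonlinear versions rely on a weak Lyapunov function (Jouan and Naciri, 2013) or on convexity and demipositivity (Goebel and Sanfelice, 2018). For fast periodic switching of linear modes, commutator bounds were recently derived by Mallik and Chopra (2026). None of these results determines when semi-contracting nonlinear modes without common invariant subspaces can be switched into contraction, and this question appears not to have been studied.

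This paper addresses it for Euclidean seminorms and two-sided bounds on the symmetric parts of the Jacobians. In contrast to the linear case, the kernels must be separated by a definite angle. The conditions obtained for two modes, and for kernels that are lines, are necessary as well as sufficient for the considered class of systems. Sec. 2 defines this class. Sec. 3 identifies its worst mode, derives the dwell and leave times for two modes, and then treats any number of modes. Examples are given in Sec. 4, and Sec. 5 states what remains open.

## 2. Problem Description

Consider the system:
$$\dot x(t)=f_{\sigma(t)}(x(t)),\qquad x(t)\in\mathbb R^n,\quad t\ge t_0, \tag{1}$$
with continuously differentiable modes $f_q$, $q\in\mathcal M=\{1,\dots,M\}$. The signal $\sigma$ is piecewise constant, with switching times $t_1<t_2<\dots$ that do not accumulate. All norms are Euclidean.

**Definition 1. (Uniform Contraction** (Yin et al., 2023)**)** For a given $\sigma$, system (1) is uniformly contracting with rate $\lambda>0$ if there is a constant $C$ such that any two solutions satisfy:
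$$\|x_a(t)-x_b(t)\|\le C\mathrm e^{-\lambda(t-t_0)}\|x_a(t_0)-x_b(t_0)\|,\qquad t\ge t_0. \tag{2}$$

By integration along a segment of initial states, (2) holds if the same bound holds, along every trajectory, for the variational system:
$$\dot y=A_{\sigma(t)}(x(t))\,y,\qquad A_q=\partial f_q/\partial x. \tag{3}$$

Each mode is assigned a seminorm $\|\Pi_q(\cdot)\|$, where $\Pi_q$ is an orthogonal projection with kernel $K_q\ne\{0\},\mathbb R^n$. The family of these seminorms is *separating* if $\bigcap_qK_q=\{0\}$.

**Definition 2. (Admissible Modes)** Let $0<c<L$ and $\eta\ge0$. Mode $q$ is admissible if, for all $x$:
$$\Pi_qA_q(x)+A_q^T(x)\Pi_q\preceq-2c\,\Pi_q, \tag{4}$$
$$-2LI\preceq A_q(x)+A_q^T(x)\preceq2\eta I. \tag{5}$$
System (1) is admissible if all its modes are.

Condition (4) is semi-contraction with rate $c$. It implies $A_q(x)K_q\subseteq K_q$, because a semidefinite matrix annihilates every vector on which its quadratic form vanishes. Unlike in Baum et al. (2025), no invariance of $K_p$ is required for $p\ne q$. Condition (5) permits expansion at rate $\eta$ and limits the fastest contraction to the rate $L$. The problem is to find the families of seminorms and the signals for which every admissible system contracts.

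**Definition 3. (Dwell and Leave Time)** A signal has dwell time $\underline\tau$ if every activation lasts at least $\underline\tau$. It has average leave time $\overline\tau$ if, for some $N_0$, every interval of length $T$ contains at least $T/\overline\tau-N_0$ switches.

### 2.1 Mathematical Preliminaries

For $y\ne0$, let $\psi_q(y)\in[0,\pi/2]$ be the angle between $y$ and $K_q$, so that $\sin\psi_q(y)=\|\Pi_qy\|/\|y\|$. The notation $s_+=\max\{s,0\}$ is used.

**Definition 4. (Separation Angle)** The separation angle of the family is:
$$\Theta:=\min_{e_q\in K_q,\ \|e_q\|=1}\ \ \max_{p,q\in\mathcal M}\ \angle(e_p,e_q). \tag{6}$$

The family is separating exactly if $\Theta>0$. For $M=2$, $\Theta\le\pi/2$ is the smallest principal angle between the kernels, and $\psi_1(y)+\psi_2(y)\ge\Theta$ by the triangle inequality on the sphere.

The constants of Def. 2 enter through:
$$\gamma:=c+\eta,\qquad \varphi:=\arccos\sqrt{\frac{c+\eta}{L+\eta}},\qquad \kappa:=\tan\varphi, \tag{7}$$
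and through three functions on $[0,\pi/2]$:
$$m(\psi):=(\sin\psi-\kappa\cos\psi)_+^2,\qquad \omega(\psi):=(1-m(\psi))\tan\psi,\qquad G(\psi):=\int_0^\psi\frac{m(\theta)}{\omega(\theta)}\,d\theta. \tag{8}$$
On $[0,\varphi]$, one has $m=G=0$ and $\omega=\tan\psi\le\kappa$. On $[\varphi,\pi/2]$, with continuous extension to $\pi/2$:
$$m=(1+\kappa^2)\sin^2(\psi-\varphi),\qquad \omega=\kappa+(1+\kappa^2)\sin(\psi-\varphi)\cos(\psi-\varphi)\ge\kappa. \tag{9}$$
The function $m$ is nondecreasing, and $m\le\sin^2\psi$ gives $m/\omega\le\tan\psi$.

Let $\phi_s$ be the flow of $\dot\psi=-\omega(\psi)$. Since $(G+\ln\sin)'=1/\omega$, it holds for $a>0$ that:
$$\int_0^sm(\phi_r(a))\,dr=G(a)-G(\phi_s(a))=s+\ln\frac{\sin\phi_s(a)}{\sin a}. \tag{10}$$
For $\psi\ge\varphi$ and $\kappa\ne1$, differentiation confirms the closed form:
$$G(\psi)=\ln\frac{\sin\varphi}{\sin\psi}+\frac1{1-\kappa^2}\ln\frac{1+\kappa^2}{2\kappa^2+\kappa(1-\kappa^2)\cot\psi}.$$

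## 3. Contraction Analysis Using the Separation Angle

The *loss* of a nonzero solution of (3) on $[t_a,t_b]$ is defined as:
$$d:=\eta(t_b-t_a)-\ln\frac{\|y(t_b)\|}{\|y(t_a)\|}. \tag{11}$$
It is additive over adjacent intervals, and nonnegative by (5). Contraction follows if loss accumulates uniformly at an average rate larger than $\eta$.

### 3.1 Analysis of a Single Mode

**Lemma 1.** While an admissible mode $q$ is active:
$$\tfrac{d}{dt}\ln\|y\|\le\eta-\gamma\,m(\psi_q(y)). \tag{12}$$
If an activation lasts at least $\tau$ and changes $\psi_q(y)$ from $a$ to $b$, its loss satisfies:
$$d\ge G(a)-G(b),\qquad \sin b\le \mathrm e^{d-\gamma\tau}\sin a. \tag{13}$$

**Proof.** By (4), $\|\Pi_qy\|$ decays at least at rate $c$, which gives the second inequality in (13). The vector $\Pi_qy$ solves a linear equation with matrix $\Pi_qA_q$. Thus, it vanishes either throughout the activation, in which case all claims are immediate, or nowhere.

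In the latter case, write $u=y/\|y\|=v\sin\psi+k\cos\psi$ with unit vectors $v\perp K_q$ and $k\in K_q$. Set $Q=\eta I-(A_q+A_q^T)/2$, $\alpha=v^TQv$, and $\beta=u^TQu$. Then $\alpha\ge\gamma$, and:
$$\tfrac d{dt}\ln\|y\|=\eta-\beta,\qquad \tfrac d{dt}\ln\sin\psi=\beta-\alpha.$$
From $0\preceq Q\preceq\gamma(1+\kappa^2)I$, it follows that:
$$\alpha^2+(k^TQv)^2\le\|Qv\|^2\le\gamma(1+\kappa^2)\alpha\le(1+\kappa^2)\alpha^2.$$
Hence $|k^TQv|\le\kappa\alpha$, and the Cauchy–Schwarz inequality for $Q$ yields:
$$\sqrt{\alpha\beta}\ge u^TQv\ge\alpha(\sin\psi-\kappa\cos\psi).$$
Therefore $\beta\ge\alpha m(\psi)$, which proves (12). For $\psi<\pi/2$, it also gives:
$$-\tfrac d{dt}G(\psi)=(\alpha-\beta)\frac{m}{1-m}\le\beta.$$
On the set of times with $\psi=\pi/2$, the locally Lipschitz function $G(\psi(t))$ has derivative zero almost everywhere. Integration proves the first inequality in (13). $\square$

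The bound (12) promises no loss within the angle $\varphi$ of the kernel. The next lemma shows that a single nonlinear mode attains this bound for all directions in a half-space. It is built from the function of Huber (1964).

**Lemma 2.** For each unit vector $e\in K_q$, there is an admissible, non-contracting mode $f^e$ with bounded Jacobian and the following properties on the half-space $e^Tx\ge1$. It satisfies $f^e(2x)=2f^e(x)$. The vector $f^e(x)+cx$ is a positive multiple of $e$, so that the direction of $x$ moves along the shortest arc towards $e$. The angle $\theta=\angle(x,e)$ obeys:
$$\dot\theta=-\gamma\,\omega(\theta),\qquad \tfrac d{dt}\ln\|x\|=\eta-\gamma\,m(\theta). \tag{14}$$

**Proof.** Write $x=v+ze$ with $v\perp e$. Choose a smooth function $\zeta:\mathbb R\to(0,\infty)$ with $0\le\zeta'\le1$ and $\zeta(z)=z$ for $z\ge1$. With $H(w)=\|w\|^2-(\|w\|-\kappa)_+^2$, define:
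$$f^e(x)=\eta x-\gamma v+\gamma g(v,z)e,\qquad g=\zeta(z)H\!\left(\frac v{\zeta(z)}\right)+\kappa^2(\zeta(z)-z). \tag{15}$$
The function $H$ is $C^1$. If $p$ is the projection of $w=v/\zeta$ onto the ball of radius $\kappa$, then $\nabla H(w)=2p$ and $H(w)-2p^Tw=-\|p\|^2$. Thus:
$$\nabla_vg=2p,\qquad \nu:=-\partial_zg=\zeta'\|p\|^2+(1-\zeta')\kappa^2\in[\|p\|^2,\kappa^2].$$
The Jacobian $A$ of $f^e$ is therefore bounded, and in the coordinates $(v,z)$:
$$Q=\eta I-\frac{A+A^T}2=\gamma\begin{bmatrix}I&-p\\-p^T&\nu\end{bmatrix},\qquad (L+\eta)I-Q=\gamma\begin{bmatrix}\kappa^2I&p\\p^T&1+\kappa^2-\nu\end{bmatrix}.$$
Both matrices have nonnegative Schur complements, which proves (5). Since $\Pi_qe=0$, one has $\Pi_qf^e(x)=-c\Pi_qx$, which proves (4).

For $z\ge1$, formula (15) becomes $f^e(x)=-cx+\gamma z(1+H(v/z))e$, and $x^Tf^e(x)/\|x\|^2=\eta-\gamma m(\theta)$. Together with $\dot v=-cv$, this gives (14). On the ray $v=0$, $z\ge1$, the dynamics is $\dot z=\eta z$, so the mode is non-contracting. $\square$

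### 3.2 Dwell and Leave Times for Two Modes

Let $M=2$ and $\Theta>0$. For $\tau>0$, there are unique angles $0<\psi_-<\psi_+<\Theta$ with $\psi_-=\phi_{\gamma\tau}(\psi_+)$ and $\psi_++\psi_-=\Theta$. Define:
$$\ell(\tau):=G(\psi_+)-G(\psi_-). \tag{16}$$
This is the loss per activation when two modes of Lemma 2 move a direction symmetrically back and forth between the kernels. A single activation can lose less than $\ell(\tau)$. It will be shown that the preceding activation then makes up for the deficit.

With $h=\gamma\tau$, define two functions on $[0,\pi/2]$ by:
$$F(a):=G(a)-G(\phi_h(a)),\qquad B(b):=\begin{cases}F(a),&b=\phi_h(a),\\ h+\ln\sin b,&b\ge\phi_h(\pi/2).\end{cases} \tag{17}$$
They are continuous by (10), and $F(\psi_+)=B(\psi_-)=\ell(\tau)$. Since $\phi_h'(a)=\omega(\phi_h(a))/\omega(a)$:
$$F'(a)=\frac{m(a)-m(\phi_h(a))}{\omega(a)},\qquad B'(\phi_h(a))=\frac{m(a)-m(\phi_h(a))}{\omega(\phi_h(a))}. \tag{18}$$
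In particular, both functions are nondecreasing.

**Lemma 3.** For $0\le a\le\psi_+$, it holds that $F(a)+B(\Theta-a)\ge2\ell(\tau)$.

**Proof.** Equality holds at $a=\psi_+$. It thus suffices to prove $F'(a)\le B'(b)$ for $0<a<\psi_+$ and $b=\Theta-a\ne\phi_h(\pi/2)$. Such angles satisfy $\phi_h(a)<b$ and $a+b\le\pi/2$.

If $a\le\varphi$, then $F'(a)=0$. If $b>\phi_h(\pi/2)$, then $F'(a)\le\tan a\le\cot b=B'(b)$. Otherwise, $a>\varphi$ and $b=\phi_h(\bar a)$ for some $\bar a>a$. If now $b\le\varphi$, then $\omega(b)\le\kappa\le\omega(a)$, and hence $F'(a)=m(a)/\omega(a)\le m(\bar a)/\omega(b)=B'(b)$.

It remains to treat $a,b>\varphi$ with $b=\phi_h(\bar a)$. Let $s$ be the largest number in $(0,h]$ with $a':=\phi_s(a)\ge\varphi$, and put $b'=\phi_{h-s}(\bar a)$. Then $\phi_s(b')=b>a'$, so $b'>a$. Moreover, $m(a')=m(\phi_h(a))$ and $m(b')\le m(\bar a)$. By (18), it suffices to show:
$$\frac{m(a)-m(a')}{\omega(a)}\le\frac{m(b')-m(b)}{\omega(b)}. \tag{19}$$

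Let $p_0,p_1,r_0,r_1\in[0,\pi/2]$ be the angles $a,a',b',b$, each reduced by $\varphi$. They satisfy $p_0<r_0$, $p_1<r_1$, and $p_0+r_1\le\pi/2$. Put:
$$u(\theta)=\begin{bmatrix}\cos\theta\\ \sin\theta\end{bmatrix},\qquad Z=\begin{bmatrix}0&\kappa\\-\kappa&-1-\kappa^2\end{bmatrix},\qquad \Phi=\mathrm e^{sZ},\qquad \Delta=\det\Phi>0.$$
By (9), for $0\le\theta\le\pi/2-\varphi$ the linear flow of $Z$ has angular velocity $-\omega(\varphi+\theta)$ and logarithmic growth rate $-m(\varphi+\theta)$ at $u(\theta)$. Hence $\Phi u(p_0)=\rho_pu(p_1)$ and $\Phi u(r_0)=\rho_ru(r_1)$, where $0<\rho_r\le\rho_p$ because $m$ is nondecreasing.

By the Cayley–Hamilton theorem, $\Phi=\mu_0I+\mu Z$ and $\Delta\Phi^{-1}=\mu_1I-\mu Z$ for some scalars $\mu_0,\mu_1,\mu$. Evaluating $\det[u(p_0),\Phi u(p_0)]$ and $\det[u(r_1),\Phi^{-1}u(r_1)]$ gives:
$$\rho_p\sin(p_0-p_1)=\mu\,\omega(a),\qquad \Delta\sin(r_0-r_1)=\rho_r\mu\,\omega(b).$$
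In particular, $\mu>0$. By (9) and the identity $\sin^2x-\sin^2y=\sin(x-y)\sin(x+y)$, inequality (19) is equivalent to:
$$\Delta\sin(p_0+p_1)\le\rho_p\rho_r\sin(r_0+r_1). \tag{20}$$

With $J=\operatorname{diag}(1,-1)$, one has $Z^T=JZJ$, so $J\Phi$ is symmetric. Evaluating $u(p_0)^TJ\Phi u(r_0)$ in two ways yields:
$$\rho_r\cos(p_0+r_1)=\rho_p\cos(r_0+p_1).$$
Since $\rho_r\le\rho_p$ and $p_0+r_1\le\pi/2$, it follows that:
$$p_0+r_1\le r_0+p_1\le\pi/2.$$
This has two consequences. First, $p_0+p_1\le r_0+r_1\le\pi-(p_0+p_1)$, so that $\sin(p_0+p_1)\le\sin(r_0+r_1)$. Second, $0<r_1-p_1\le r_0-p_0\le\pi/2$, so that the area identity $\rho_p\rho_r\sin(r_1-p_1)=\Delta\sin(r_0-p_0)$ gives $\Delta\le\rho_p\rho_r$. Together, these prove (20). $\square$

**Theorem 1.** Let $M=2$, $K_1\cap K_2=\{0\}$, and $0<\underline\tau\le\overline\tau$.

1. If $\eta\overline\tau<\ell(\underline\tau)$, every admissible system is uniformly contracting with rate $\ell(\underline\tau)/\overline\tau-\eta$, for every signal with dwell time $\underline\tau$ and average leave time $\overline\tau$.
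2. If $\eta\overline\tau>\ell(\underline\tau)$, some admissible system is not uniformly contracting for some signal of this kind.
3. The periodic signal with activations of length $\tau$ makes every admissible system uniformly contracting if and only if $\eta\tau<\ell(\tau)$.

**Proof.** Take $\tau=\underline\tau$ in (16) and (17), and write $\ell=\ell(\underline\tau)$. It is shown first that each activation, with initial angle $a$ and final angle $b$, satisfies:
$$d\ge\max\{F(a),B(b)\}. \tag{21}$$
If $a=0$, then $b=0$ and both bounds vanish. If $b\le\phi_h(a)$, then (13) gives $d\ge F(a)=B(\phi_h(a))\ge B(b)$. If $b>\phi_h(a)$, then (13), (10), and (17) give:
$$d\ge h+\ln\frac{\sin b}{\sin a}\ge B(b)\ge B(\phi_h(a))=F(a).$$

Let $a_k,b_k,d_k$ belong to the $k$-th activation, and define the deficit $D_k=(\ell-F(a_k))_+\in[0,\ell]$. At each switch, $b_k+a_{k+1}\ge\Theta$. If $D_{k+1}>0$, then $a_{k+1}<\psi_+$, and (21) and Lemma 3 give $d_k\ge B(\Theta-a_{k+1})\ge\ell+D_{k+1}$. If $D_{k+1}=0$, then $d_k\ge F(a_k)\ge\ell-D_k$. In both cases:
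$$d_k\ge\ell+D_{k+1}-D_k.$$
Summation over the $N(t)$ activations completed by time $t$ yields:
$$\|y(t)\|\le\mathrm e^{\eta(t-t_0)-(N(t)-1)\ell}\,\|y(t_0)\|.$$
This proves item 1 and the sufficiency in item 3.

For the converse statements, choose unit vectors $e_q\in K_q$ with $\angle(e_1,e_2)=\Theta$, and let $f_q=f^{e_q}$. Let $u_+$ be the point of the arc from $e_1$ to $e_2$ at angle $\psi_+$ from $e_1$. Start in the direction $u_+$ with mode 1. By (14) and (10), after time $\tau$ the direction is at angle $\psi_+$ from $e_2$, and the norm has been multiplied by $\mathrm e^{\eta\tau-\ell}$. Mode 2 then returns the direction to $u_+$ in the same time and with the same factor.

If $\eta\tau\ge\ell$, the norm stays above a fixed multiple of its initial value. The angle to the active $e_q$ stays below a constant less than $\pi/2$. For a large initial norm, the trajectory thus remains in the half-space where (14) applies, and $2x(t)$ is a solution as well. The distance between these two solutions does not tend to zero, which completes item 3.

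For item 2, use the following period, again starting at $u_+$. Mode 1 is active for a time $S\ge\underline\tau$. Mode 2 is then active until the direction returns to $u_+$. This takes at least $\underline\tau$, with equality for $S=\underline\tau$. Finally, $2N$ activations of length $\underline\tau$ follow. By continuity, $S$ can be chosen such that the period has length $(2N+2)\overline\tau$. The signal then has the required dwell and leave times. Over one period, $\ln\|x\|$ increases by at least:
$$(2N+2)\eta\overline\tau-2N\ell-2G(\Theta),$$
which is positive for large $N$. Comparing $x(t)$ and $2x(t)$ as before finishes the proof. $\square$

**Remark 1.** One has $\ell(\tau)>0$ exactly if $\psi_+>\varphi$. Since $\sin\phi_h(\varphi)=\mathrm e^{-h}\sin\varphi$, this is equivalent to:
$$\Theta>\varphi\qquad\text{and}\qquad\tau>\frac1\gamma\ln\frac{\sin\varphi}{\sin(\Theta-\varphi)}.$$
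A positive lower bound on the dwell time thus arises for $\varphi<\Theta<2\varphi$, even if $\eta=0$. As $\tau\to\infty$ and $L\to c$, the factor $\mathrm e^{-\ell(\tau)}$ tends to $\cos\Theta$, the classical factor for alternating orthogonal projections (Kayalar and Weinert, 1988).

### 3.3 Contraction Analysis for Any Number of Modes

For more modes, the question considered is whether a contracting signal exists at all. Let $\varphi_0:=\arccos\sqrt{c/L}$, so that $\varphi\le\varphi_0$, with equality for $\eta=0$.

**Definition 5. (Decisive Family)** The family is decisive for $(c,L)$ if, for every $\Lambda>0$, there are $\eta_0>0$ and one periodic signal that makes all admissible systems with $\eta\le\eta_0$ and $\sup_{q,x}\|A_q(x)\|\le\Lambda$ uniformly contracting.

Let $\mathcal C_\delta$ be the set of unit vectors $u$ with $\psi_q(u)\le\varphi_0+\delta$ for all $q$. The connectedness argument below adapts an idea of Serres et al. (2011) and Balde and Jouan (2011), who apply it to unions of subspaces.

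**Lemma 4.** If no connected subset of $\mathcal C_0$ meets all kernels, the family is decisive.

**Proof.** There is a $\delta\in(0,\pi/2)$ such that each connected compact subset of $\mathcal C_{2\delta}$ lies in $\{\psi_p>\delta\}$ for some $p$. Otherwise, a Hausdorff limit of counterexamples as $\delta\to0$ would be a connected subset of $\mathcal C_0$ meeting all kernels.

Choose $\varepsilon>0$ and an integer multiple $T$ of $T_0=\delta/\Lambda$ such that:
$$(M-1)\varepsilon\left(c+\frac{\Lambda}{\sin\delta}\right)\le\frac c2,\qquad \frac{cT}2\ge1-\ln\sin\delta.$$
One period consists of $M$ phases of length $T$, each divided into cycles of length $T_0$. In a cycle of phase $p$, every mode $q\ne p$ is active for the time $\varepsilon T_0$. Mode $p$ is active for the remainder, which is at least as long. Within a cycle, the direction of $y$ moves by at most $\delta$. Two cases can occur in a period.

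Suppose that the direction is outside $\mathcal C_{2\delta}$ at some time. Then $\psi_q>\varphi_0+\delta$ for some $q$ during a whole cycle. There, $\gamma m(\psi_q)=(L+\eta)\sin^2(\psi_q-\varphi)\ge L\sin^2\delta$. By (12), the loss is at least $\varepsilon T_0L\sin^2\delta$.

Otherwise, $\psi_p>\delta$ for some $p$ during the whole period. Then $\ln\|\Pi_py\|$ decreases at rate at least $c$ in mode $p$, and increases at rate at most $\Lambda/\sin\delta$ in the other modes. Over phase $p$, it decreases by at least $cT/2$. Since $\|y\|\sin\delta\le\|\Pi_py\|\le\|y\|$, the loss is at least 1.

Any positive $\eta_0<\min\{1,\varepsilon T_0L\sin^2\delta\}/(MT)$ therefore has the required property. $\square$

**Theorem 2.** For any family of $M\ge2$ seminorms as in Sec. 2:

1. If $\Theta\le\varphi_0$, there is an admissible system with $\eta=0$ and bounded Jacobians in which the trajectories from two distinct initial states keep a constant distance under every signal. In particular, the family is not decisive.
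2. If $\Theta>2\varphi_0$, the family is decisive.
3. If $M=2$, or if at most one kernel has dimension larger than one, the family is decisive if and only if $\Theta>\varphi_0$.

**Proof.** For item 1, let $e_1,\dots,e_M$ attain (6), and take $f_q=f^{e_q}$. Every point $x=\sum_p\lambda_pe_p$, $\lambda_p\ge0$, of the cone generated by these vectors satisfies:
$$e_q^Tx\ge\cos\Theta\sum_p\lambda_p\ge\|x\|\cos\Theta,\qquad q\in\mathcal M.$$
Start in this cone with $\|x_0\|>1/\cos\Theta$. As long as all $e_q^Tx>1$, Lemma 2 shows that $\mathrm e^{ct}x(t)$ changes only by nonnegative multiples of the $e_q$, so $x(t)$ stays in the cone. There, $\angle(x,e_q)\le\Theta\le\varphi$, and the norm is constant by (14). The inequalities $e_q^Tx\ge\|x_0\|\cos\Theta>1$ consequently persist for all times. The solutions $x(t)$ and $2x(t)$ keep the distance $\|x_0\|$.

If the family is not decisive, Lemma 4 provides a connected set $\mathcal S\subseteq\mathcal C_0$ and points $e_q\in\mathcal S\cap K_q$. Every kernel contains a unit vector within the angle $\varphi_0$ of $e_1$. Hence $\Theta\le2\varphi_0$, and $\Theta\le\varphi_0$ if $M=2$.

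If $K_p$ is a line, then $|e_p^Tu|\ge\cos\varphi_0>0$ on $\mathcal S$. By connectedness, $e_p^Tu$ is positive on $\mathcal S$, so $\angle(e_p,e_q)\le\varphi_0$ for all $q$. If at most one kernel is not a line, this covers all pairs and gives $\Theta\le\varphi_0$. Items 2 and 3 follow. $\square$

**Remark 2.** Item 1 is a nonlinear effect. For a linear admissible mode with $\eta=0$, a vector $x$ whose orbit has constant norm for all $t\in\mathbb R$ lies in $K_q$, since $\|\Pi_qx\|\le\mathrm e^{-ct}\|\mathrm e^{-tA_q}x\|$ for $t\ge0$. By the result of Balde and Jouan (2011, Thm. 4) recalled in Sec. 1, two such modes contract under periodic switching whenever $\Theta>0$.

The effect is not caused by a lack of smoothness. If $\Theta<\varphi_0$, replace $\kappa$ in (15), including in $H$, by a parameter in $(\tan\Theta,\kappa)$, and average with a smooth, compactly supported density. The resulting modes are $C^\infty$, admissible by convexity of (4) and (5), and unchanged along the two trajectories.

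**Corollary 1.** Let all kernels be lines, $K_q=\operatorname{span}(e_q)$. The family is decisive for all $L>c$ if and only if there are indices $p,q,r$, not necessarily distinct, with:
$$(e_p^Te_q)(e_q^Te_r)(e_r^Te_p)\le0.$$

**Proof.** By Theorem 2, decisiveness for all $L$ means $\Theta\ge\pi/2$. The triple products do not depend on the signs of the vectors, and they are all positive if $\Theta<\pi/2$. Conversely, if they are all positive, choose the signs such that all $e_1^Te_q>0$. The triples $(1,p,q)$ then give $e_p^Te_q>0$, so $\Theta<\pi/2$. $\square$

Whereas separation is a rank condition, decisiveness of general kernels has no polynomial-time test unless P = NP.

**Proposition 1.** Given rational $c$, $L$, and rational bases of the kernels, it is coNP-hard to determine whether a separating family is decisive.

**Proof.** Deciding whether a vector $w$ of $N\ge2$ positive integers is orthogonal to some vector in $\{-1,1\}^N$ is NP-complete (Karp, 1972). Let $D_j$ be the diagonal matrix with entry 2 in position $j$ and 1 elsewhere. In $\mathbb R^{2N}$, with modes indexed by $0,\dots,N$, set:
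$$K_0=\{(u,0):w^Tu=0\},\qquad K_j=\{(u,D_ju):u\in\mathbb R^N\},\qquad \frac cL=\frac12-\frac3{10N}.$$
The family is separating, as $K_0\cap K_1=\{0\}$.

For $\|u\|=1$, let $z_j$ be the projection of $(u,0)$ onto $K_j$. Its $i$-th coordinate pair is $u_i(1,1)/2$ for $i\ne j$, and $u_j(1,2)/5$ for $i=j$. Thus $\|z_j\|^2=\frac12-\frac3{10}u_j^2$. It follows that $(u,0)\in K_0$ belongs to $\mathcal C_0$ exactly if all $u_j^2\le1/N$, that is, if $\sqrt N u\in\{-1,1\}^N$.

If no such $u$ exists, then $\mathcal C_0$ misses $K_0$, and the family is decisive by Lemma 4. If one exists, then $\angle((u,0),z_j)=\varphi_0$, and for $j\ne k$:
$$\cos\angle(z_j,z_k)=\frac{5N-4}{5N-3}\ge\frac67>\cos\varphi_0.$$
Hence $\Theta\le\varphi_0$, and the family is not decisive by Theorem 2. $\square$

## 4. Numerical Examples

In the coordinates $\xi_{1,2}=(x_1\pm x_2)/\sqrt2$, the example of Baum et al. (2025) reads:
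$$f_1=\begin{bmatrix}-2\xi_1-0.2\cos(0.1\xi_1)\\ 0.5\xi_2-0.7\cos(0.1\xi_2)\end{bmatrix},\qquad f_2=\begin{bmatrix}0.5\xi_1+0.7\cos(0.1\xi_1)\\ -2\xi_2+0.2\cos(0.1\xi_2)\end{bmatrix}.$$
Replace $f_2(\xi)$ by $Rf_2(R^T\xi)$, where $R$ is a rotation by $15^\circ$. The modes then share no invariant line, so the subspace selection of that work is unavailable. They are admissible with $c=1.98$, $L=2.02$, $\eta=0.57$, and $\Theta=75^\circ$. For $\underline\tau=0.35$, one obtains $\psi_+\approx51.35^\circ$ and $\ell\approx0.226$. Theorem 1 guarantees contraction for all signals with this dwell time and an average leave time of at most $0.39$.

Next, let the kernels be orthogonal, with $c=24$, $L=49$, and $\eta=1$, so that $\kappa=1$. In terms of $u=\cot\psi_+\in(0,1)$:
$$\ell=\frac{1-u}2+\frac12\ln\frac{1+u^2}2,\qquad 25\tau=\ell-\ln u.$$
The condition $\eta\tau<\ell$ becomes $24\ell+\ln u>0$, which holds between $u\approx0.0398$ and $u\approx0.260$. Up to rounding, periodic switching thus contracts all admissible systems precisely for $0.056<\tau<0.134$. The modes of Lemma 2 fail to contract both for faster and for slower switching with equal activation times.

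Finally, consider three lines in the plane as kernels. For the directions $0^\circ,40^\circ,80^\circ$, one has $\Theta=80^\circ$, and the family is decisive exactly if $L/c<1/\cos^2 80^\circ\approx33.2$. For the directions $0^\circ,60^\circ,120^\circ$, the triple product is $-1/8$. This family is decisive for every $L$, although no two of its members are decisive once $L\ge4c$.

## 5. Conclusion

In this paper, common invariance of the kernels has been replaced by semi-contraction of each mode in its own Euclidean seminorm, together with the bounds (5). Guaranteed contraction then requires a separation angle larger than $\arccos\sqrt{c/L}$. For two modes, the function $\ell$ gives the region of dwell and leave times up to its boundary. For any number of modes with bounded Jacobians and small expansion, the angle condition is also sufficient if at most one kernel is not a line. All necessity statements concern the admissible class as a whole, and an individual system may contract under weaker conditions. For three or more modes with several higher-dimensional kernels, a factor of two remains between the necessary and the sufficient angle. Closing this gap, and treating mode-dependent weights and average instead of minimal dwell times, are left open.
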